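# The measurement cost of reconstructing every joint support set of very sparse Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many measurements $M$ per vector are needed when one fixed $M\times N$ matrix must identify *every* joint support set of size $K$ from $S$ noisy measurement vectors. The sources are independent standard Gaussians, the columns have energy at most $M$, and the noise variance and allowed failure probability $p<1/2$ are fixed. Put $L=\log N/\log S$. Assume that $S\ge(\log N)^\beta$ for a fixed $\beta>0$, $K=S^{o(1)}$ and $K=o(L)$. A uniformly random support set then needs $(2+o(1))L$ measurements. We show that, if $K\to\infty$, the optimal number for every support set is $(4+o(1))L$. If $K$ is a power of two and $S$ grows faster than every power of $\log N$, it is $(4-2/K+o(1))L$. The lower bounds hold for all decoders and all matrices obeying the energy constraint. In both cases, therefore, a Gilbert–Varshamov type construction is optimal to first order.

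**Keywords:** compressed sensing, joint support set, maximal error, differencing method

## 1. Introduction

In compressed sensing, the support set of a sparse vector is inferred from a few linear measurements. In the multiple measurement vectors (MMV) model [2], one $M\times N$ matrix measures $S$ vectors that share a support set of size $K$. A basic question is how far $M$ can be lowered by raising $S$.

Park, Ryu and Lee [1] analyzed a joint typical (JT) decoder for this model. Under an eigenvalue hypothesis, they stated that $M$ of order $\frac KS\log(N/K)+K$ is sufficient. Tradeoffs between $M$ and $S$ are well studied when each vector has its own matrix [3], [4], [5]. For a shared Gaussian matrix and Gaussian sources, Tang and Nehorai [6] proved that $M$ of order $K\log(N/K)$ suffices when $S\gg\log N/\log\log N$, and they derived necessary conditions from Fano's inequality. Covariance methods can even work with $M<K$ [7], [8].

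The closest sharp result is that of Jin and Rao [9], for a Gaussian matrix and fixed $K$, $S$ and signal values. For orthogonal signal rows of energy $S$ and noise variance $\sigma^2$, their threshold is $2\log N/\log(1+S/\sigma^2)$. It concerns the failure probability averaged over the matrix and the support set. Once a matrix is installed, some support sets may still be indistinguishable.

We study the cost of having no such support sets. Let $L:=\log N/\log S$ and let $N\to\infty$ with

$$S\ge(\log N)^\beta\ \text{ for a fixed }\beta>0,\qquad \log K=o(\log S),\qquad K=o(L).\tag{1}$$

This range includes $S\approx\log N$, the scale singled out in [1]. We use the Gaussian source model of [6] with an energy constraint on the columns. The average threshold is then $(2+o(1))L$, as [9] suggests. For every support set, we obtain three results.

First, if $K\to\infty$, the threshold is $(4+o(1))L$. Second, if $\log S/\log\log N\to\infty$, the threshold is $(4-2/K+o(1))L$ when $K$ is a power of two, and the constant is determined to within $2/K$ for other $K$. Third, under the same condition on $S$, the JT decoder needs at least $(2-o(1))KL$ measurements, whatever the matrix.

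No converse that also applies to the average failure probability can give a constant above 2. To our knowledge, ours are the first converses for this model to pass that value, and the first sharp thresholds for its maximal failure probability. Dueck [10] showed that maximal and average error can give different capacities in multiuser channels. Our proofs adapt the differencing method of Karmarkar and Karp [11] (see [12] for vectors) to low rank matrices. They also use Ruzsa's covering argument [13].

Sec. 2 gives the model. Sec. 3 introduces a decoder and four lemmas. Sec. 4 proves the results, and Sec. 5 concludes.

## 2. Notations and system model

Bold letters denote matrices and vectors. The columns of $\mathbf F$ are $\mathbf f_j$, and $\mathbf F_{\mathcal J}$ keeps those indexed by $\mathcal J$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural.

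The measurements are

$$\mathbf y_s=\mathbf F\mathbf x_s+\mathbf n_s\in\mathbb R^M,\qquad s=1,\dots,S.$$

Each $\mathbf x_s$ vanishes outside a set $\mathcal I\subset\{1,\dots,N\}$ of known size $K\le N/2$. Its entries on $\mathcal I$ are $\mathcal N(0,1)$, the noise entries are $\mathcal N(0,\sigma^2)$, and all of these are independent. Thus $\mathbf Y:=[\mathbf y_1\cdots\mathbf y_S]$ has independent centered Gaussian columns with covariance

$$\boldsymbol\Sigma_{\mathcal I}:=\sigma^2\mathbf I+\mathbf F_{\mathcal I}\mathbf F_{\mathcal I}^T .$$

We use this notation for index sets of any size. A deterministic matrix $\mathbf F$ is *admissible* if $\|\mathbf f_j\|^2\le M$ for all $j$. This is the scale of a matrix with unit variance entries.

Fix $\sigma>0$ and $p\in(0,1/2)$. Let $M_{\max}$ be the least $M$ for which some admissible matrix and some decoder fail with probability at most $p$ for every $\mathcal I$. Define $M_{\rm avg}$ in the same way, with the failure probability averaged uniformly over $\mathcal I$. The letter $C$ denotes constants depending only on $\sigma$ and $p$.

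## 3. Covariance matching decoder

Our sufficient conditions use an exhaustive form of covariance matching (compare [7]).

**Definition 1:** The covariance matching decoder outputs a set $\mathcal J$ of size $K$ that minimizes $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_{\mathcal J}\|_F$, where $\widehat{\boldsymbol\Sigma}:=\mathbf Y\mathbf Y^T/S$.

Let $d_{\mathcal I}:=\min_{\mathcal J\ne\mathcal I,\,|\mathcal J|=K}\|\boldsymbol\Sigma_{\mathcal I}-\boldsymbol\Sigma_{\mathcal J}\|_F$. A failure requires $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_{\mathcal I}\|_F\ge d_{\mathcal I}/2$. For admissible $\mathbf F$,

$$\mathbb E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma_{\mathcal I}\|_F^2=\frac{(\operatorname{tr}\boldsymbol\Sigma_{\mathcal I})^2+\operatorname{tr}\boldsymbol\Sigma_{\mathcal I}^2}{S}\le\frac{2M^2(K+\sigma^2)^2}{S}.$$

Markov's inequality gives

$$\mathbb P\{\text{failure}\mid\mathcal I\}\le\frac{8M^2(K+\sigma^2)^2}{S\,d_{\mathcal I}^2}.\tag{2}$$

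The first lemma controls $d_{\mathcal I}$ for random columns.

**Lemma 2:** Let $1\le\ell\le K<M$ and $0<\varepsilon\le1/6$. If $\mathbf A,\mathbf B$ are independent $M\times\ell$ standard Gaussian matrices, then

$$\mathbb P\{\|\mathbf A\mathbf A^T-\mathbf B\mathbf B^T\|_F\le M\varepsilon\}\le(6\varepsilon)^{\ell(M-K)}.$$

**Proof:** The matrices $\mathbf U=(\mathbf A+\mathbf B)/\sqrt2$ and $\mathbf V=(\mathbf A-\mathbf B)/\sqrt2$ are independent and standard Gaussian, and $\mathbf A\mathbf A^T-\mathbf B\mathbf B^T=\mathbf U\mathbf V^T+\mathbf V\mathbf U^T$.

Take the QR factorization $\mathbf U=\mathbf O\mathbf T$, with $\mathbf O$ orthogonal of order $M$. The diagonal entries $T(a,a)$ are independent, with laws $\chi_{M-a+1}$. The matrix $\mathbf W=\mathbf O^T\mathbf V$ is standard Gaussian and independent of $\mathbf U$. The norm in the statement equals that of $\mathbf Z=\mathbf T\mathbf W^T+\mathbf W\mathbf T^T$. In terms of the rows of $\mathbf T$ and $\mathbf W$,

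$$Z(a,b)=\langle\mathbf t_a,\mathbf w_b\rangle+\langle\mathbf w_a,\mathbf t_b\rangle .$$

Keep only the entries with $a<b$ and $a\le\ell$. Their number is $d=\sum_{a=1}^\ell n_a$, where $n_a=M-a$. Note that $d\ge\ell(M-K)$ and $d/\ell\ge M/2$.

Condition on $\mathbf U$ and reveal $\mathbf w_1,\mathbf w_2,\dots$ in order. Given the earlier rows, the kept entries of column $b$ form a Gaussian vector. Its covariance is the Gram matrix of $\mathbf t_1,\dots,\mathbf t_c$, where $c=\min(b-1,\ell)$. By the Cauchy–Binet formula, its determinant is at least $\prod_{a\le c}T(a,a)^2$. Hence, given $\mathbf U$, the kept entries have joint density at most

$$(2\pi)^{-d/2}\prod_{a=1}^\ell T(a,a)^{-n_a}.$$

For $n\ge1$, Stirling's lower bound gives

$$\mathbb E\chi_{n+1}^{-n}=\frac{2^{-n/2}\sqrt\pi}{\Gamma((n+1)/2)}\le(e/n)^{n/2}.$$

By convexity, $\sum_a n_a\log n_a\ge d\log(d/\ell)\ge d\log(M/2)$. So the unconditional density is at most $(e/(\pi M))^{d/2}$. A ball of radius $M\varepsilon$ in $\mathbb R^d$ has volume at most $(2\pi eM^2\varepsilon^2/d)^{d/2}$. The probability is therefore at most $(2e^2M\varepsilon^2/d)^{d/2}\le(2e\varepsilon)^d\le(6\varepsilon)^{\ell(M-K)}$. ∎

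Next, we show that every decoder needs the covariances to be separated. This is a standard two point bound.

**Lemma 3:** Let $\boldsymbol\Sigma,\boldsymbol\Sigma',\boldsymbol\Omega$ be positive definite with $\boldsymbol\Omega\preceq\boldsymbol\Sigma+\boldsymbol\Sigma'$. The total variation distance between $\mathcal N(0,\boldsymbol\Sigma)^{\otimes S}$ and $\mathcal N(0,\boldsymbol\Sigma')^{\otimes S}$ is at most

$$\sqrt S\,\|\boldsymbol\Omega^{-1/2}(\boldsymbol\Sigma-\boldsymbol\Sigma')\boldsymbol\Omega^{-1/2}\|_F .$$

**Proof:** Since $(\boldsymbol\Sigma+\boldsymbol\Sigma')^{-1/2}\boldsymbol\Omega^{1/2}$ is a contraction, it is enough to treat $\boldsymbol\Omega=\boldsymbol\Sigma+\boldsymbol\Sigma'$. Let $\mathbf E$ be the matrix inside the norm, with eigenvalues $e_a\in(-1,1)$. After the samples are multiplied by $\boldsymbol\Omega^{-1/2}$, the two covariances are $(\mathbf I\pm\mathbf E)/2$. The Bhattacharyya coefficient of the product laws is thus $B=\prod_a(1-e_a^2)^{S/4}$. The squared total variation distance is at most $1-B^2\le1-B^4\le S\sum_ae_a^2$. ∎

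Suppose that some decoder fails with probability at most $p$ on every support set. The laws of $\mathbf Y$ under any two support sets $\mathcal I\ne\mathcal J$ are then at distance at least $1-2p$. Since $\boldsymbol\Sigma_{\mathcal I\cup\mathcal J}\preceq\boldsymbol\Sigma_{\mathcal I}+\boldsymbol\Sigma_{\mathcal J}$, we get

$$\Delta(\mathcal I,\mathcal J):=\big\|\boldsymbol\Sigma_{\mathcal I\cup\mathcal J}^{-1/2}(\boldsymbol\Sigma_{\mathcal I}-\boldsymbol\Sigma_{\mathcal J})\boldsymbol\Sigma_{\mathcal I\cup\mathcal J}^{-1/2}\big\|_F\ \ge\ \eta:=\frac{1-2p}{\sqrt S}.\tag{3}$$

The last two lemmas serve to find a pair violating (3) in an arbitrary matrix. The first repeatedly subtracts nearby matrices. A round at rank $r$ gains a factor of about $N^{-1/(Mr)}$ and doubles the rank. The gains multiply, and $1+\frac12+\dots+\frac1k=2-\frac1k$.

**Lemma 4:** Let $\mathbf F$ be admissible, let $k\in\{1,2,4,\dots\}$, and let $n:=N/(2k^2)\ge1$. There are disjoint index sets $\mathcal A,\mathcal B$ of size $k$ with

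$$\|\boldsymbol\Sigma_{\mathcal A}-\boldsymbol\Sigma_{\mathcal B}\|_*\le24k^5M\,n^{-(2-1/k)/M}.$$

**Proof:** We build lists indexed by $j=0,\dots,1+\log_2k$. List $j$ has at least $N/4^j$ members. Each member is a signed sum of $2^j$ matrices $\mathbf f_i\mathbf f_i^T$ with distinct indices and has nuclear norm at most $\rho_j$. Different members use disjoint indices. List $0$ consists of all $\mathbf f_i\mathbf f_i^T$, with $\rho_0=M$.

Suppose that list $j$ is built and $r:=2^j\le k$. It has at least $2n$ members. By the spectral theorem, each can be written as $\mathbf G\mathbf D\mathbf G^T$, where $\mathbf G\in\mathbb R^{M\times r}$ and $\|\mathbf G\|_F^2\le\rho_j$. Here $\mathbf D$ is diagonal with entries $\pm1$ in decreasing order, so there are $r+1\le2^{Mr}$ choices for it.

Put $\theta=6n^{-1/(Mr)}$ and first assume $\theta\le1$. Cover the ball of radius $\sqrt{\rho_j}$ in $\mathbb R^{M\times r}$ by at most $(3/\theta)^{Mr}$ balls of radius $\theta\sqrt{\rho_j}$. Classify the members by $\mathbf D$ and by a ball containing $\mathbf G$. There are at most $(6/\theta)^{Mr}=n$ classes. Within a class,

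$$\|\mathbf G\mathbf D\mathbf G^T-\mathbf G'\mathbf D\mathbf G'^T\|_*\le(\|\mathbf G\|_F+\|\mathbf G'\|_F)\|\mathbf G-\mathbf G'\|_F\le4\theta\rho_j .$$

If $\theta>1$, use a single class. The bound $4\theta\rho_j$ then follows from the triangle inequality.

Pair the members within each class. At most $n$ members are left over, so at least half are paired. The differences of the pairs form list $j+1$, with $\rho_{j+1}=24\,n^{-1/(M2^j)}\rho_j$.

From list $1$ on, each member has equally many plus and minus signs. The last list is nonempty and its members have $2k$ terms. Multiplying the factors and using $24^{1+\log_2k}\le24k^5$ finishes the proof. ∎

The factor $M$ in Lemma 4 matters when $S$ is only a power of $\log N$. To reduce it, we will place columns common to both support sets so that their signals mask the difference. For an integer $t\ge1$, define

$$\mathcal V_t:=\{\mathbf F\mathbf a+\sigma\mathbf w:\ \|\mathbf a\|_0\le t,\ \|\mathbf a\|_1+\|\mathbf w\|\le t\}\subset\mathbb R^M .$$

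These sets are compact, symmetric, star-shaped about the origin and increasing in $t$. Also, $\mathcal V_t+\mathcal V_u\subset\mathcal V_{t+u}$, and every column lies in $\mathcal V_1$.

For $\mathbf v\in\mathcal V_t$, call the support of $\mathbf a$ in one such representation a *witness* of $\mathbf v$. It has at most $t$ elements. We have $\sigma^2\mathbf I\preceq\boldsymbol\Sigma_{\mathcal U}$, and $\mathbf f_j\mathbf f_j^T\preceq\boldsymbol\Sigma_{\mathcal U}$ for $j\in\mathcal U$. The triangle inequality therefore gives

$$\|\boldsymbol\Sigma_{\mathcal U}^{-1/2}\mathbf v\|\le t\quad\text{whenever }\mathcal U\text{ contains a witness of }\mathbf v\in\mathcal V_t.\tag{4}$$

**Lemma 5:** Let $\mathbf F$ be admissible, let $t,q\ge1$ be integers, and let $0<\theta\le1$. Put $\kappa=\max(1,\sqrt M/\sigma)$ and $\Lambda=2\kappa^{1/q}$. Then $\mathcal V_t$ can be split into at most $(\Lambda/\theta)^M$ parts such that any two points in one part differ by an element of $\theta\mathcal V_{4qt}$.

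**Proof:** Each $\mathcal V_u$ lies between the centered balls of radii $u\sigma$ and $u\sigma\kappa$. Hence

$$\prod_{i=1}^q\frac{\operatorname{vol}\mathcal V_{(i+1)t}}{\operatorname{vol}\mathcal V_{it}}\le((q+1)\kappa)^M\le\Lambda^{qM}.$$

So some $u\in\{t,2t,\dots,qt\}$ satisfies $\operatorname{vol}\mathcal V_{u+t}\le\Lambda^M\operatorname{vol}\mathcal V_u$.

Choose a maximal family of points $\mathbf z_i\in\mathcal V_t$ whose translates $\mathbf z_i+\theta\mathcal V_u$ are disjoint. These translates lie in $\mathcal V_{u+t}$, so there are at most $(\Lambda/\theta)^M$ of them. By maximality, the sets $\mathbf z_i+\theta\mathcal V_{2u}$ cover $\mathcal V_t$. Two points in one of these sets differ by an element of $\theta\mathcal V_{4u}\subset\theta\mathcal V_{4qt}$. ∎

## 4. Main results

We first give conditions for finite parameters, and then pass to the limit in Theorem 9.

**Theorem 6 (sufficient conditions):** If $S_0:=pS/(96(K+\sigma^2))^2>1$, then

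$$M_{\max}\le K+\left\lceil\Big(4-\frac2K\Big)\frac{\log(12N)}{\log S_0}\right\rceil,\qquad M_{\rm avg}\le K+\left\lceil\frac{2\log(8KN/p)}{\log S_0}\right\rceil .$$

**Proof:** Put $\varepsilon=S_0^{-1/2}/6$ and $\tau=S_0^{-(M-K)/2}$. By (2), a support set with $d_{\mathcal I}>M\varepsilon/4$ has failure probability at most $p/2$.

Draw independent columns $\mathbf f_j=\mathbf g_j/2$, where $\mathbf g_j$ is standard Gaussian conditioned on $\|\mathbf g_j\|^2\le4M$. The conditioning event has probability at least $3/4$. Call a pair of disjoint index sets $\mathcal A,\mathcal B$ of equal size $\ell\in\{1,\dots,K\}$ *bad* if $\|\boldsymbol\Sigma_{\mathcal A}-\boldsymbol\Sigma_{\mathcal B}\|_F\le M\varepsilon/4$. By Lemma 2, a given pair is bad with probability at most $(4/3)^{2\ell}\tau^\ell\le(2\tau)^\ell$. Common indices cancel in $\boldsymbol\Sigma_{\mathcal I}-\boldsymbol\Sigma_{\mathcal J}$. Thus $d_{\mathcal I}>M\varepsilon/4$ unless some pair $(\mathcal I\setminus\mathcal J,\mathcal J\setminus\mathcal I)$ is bad.

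For the first bound, the stated value of $M$ gives $2\tau\le\frac13(2N)^{-(2-1/K)}$. Draw $2N$ columns. The expected number of bad pairs is at most

$$\sum_{\ell=1}^K(2N)^{2\ell}(2\tau)^\ell\le\sum_{\ell=1}^K3^{-\ell}(2N)^{\ell/K}\le N .$$

Fix a draw with at most $N$ bad pairs and delete one column from each. At least $N$ columns remain, and they contain no bad pair.

For the second bound, the stated value of $M$ gives $2\tau KN\le p/4$. Draw $N$ columns. For each $\mathcal I$, we have $\mathbb P\{d_{\mathcal I}\le M\varepsilon/4\}\le\sum_{\ell\ge1}(2\tau KN)^\ell\le p/2$. The failure probability averaged over $\mathbf F$ and $\mathcal I$ is thus at most $p$, and some $\mathbf F$ does as well. ∎

**Theorem 7 (necessary conditions):** Let $\mathbf F$ be admissible, and suppose that some decoder fails with probability at most $p$ on every support set.

(a) If $k\le K$ is a power of two and $N\ge2k^2$, then

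$$M\log(Ck^{10}M^2S)\ge\Big(4-\frac2k\Big)\log\frac N{2k^2}.$$

(b) If $q\ge1$ is an integer with $26q^3\le K$, then

$$M\log(Cq^6M^{2/q}S)\ge\frac{4q}{q+1}\log\frac Nq .$$

(c) Even if only the average failure probability is at most $p$,

$$M\log\big(e(1+2S/\sigma^2)\big)\ge2\log\big((\tfrac12-p)(N-K+1)\big).$$

**Proof:** (a) Take $\mathcal A,\mathcal B$ from Lemma 4. Add the same $K-k$ further indices to both, obtaining $\mathcal I\neq\mathcal J$. Then (3) gives

$$\eta\le\sigma^{-2}\|\boldsymbol\Sigma_{\mathcal A}-\boldsymbol\Sigma_{\mathcal B}\|_*\le24\sigma^{-2}k^5M\,(N/(2k^2))^{-(2-1/k)/M}.$$

Squaring and taking logarithms proves (a).

(b) Put $\theta=\sqrt{\eta/(128q^3)}$ and $H=(\Lambda/\theta)^M$. Lemma 5 with $t=1$ gives a set $\mathcal P$ of at least $N/H$ indices whose columns lie in one part. Fix $o\in\mathcal P$. Then

$$\mathbf h_i:=\mathbf f_i-\mathbf f_o\in\theta\mathcal V_{4q}\qquad(i\in\mathcal P).$$

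We claim that $\binom{|\mathcal P|}q\le H$. Suppose otherwise. The sum of the $\mathbf h_i$ over any $q$-element subset of $\mathcal P$ lies in $\theta\mathcal V_{4q^2}$. Apply Lemma 5 with $t=4q^2$ and scale its partition by $\theta$. Two distinct subsets have sums in the same part. Removing their intersection leaves disjoint sets $\mathcal A,\mathcal B$ of equal size $\ell\in\{1,\dots,q\}$ with

$$\mathbf v:=\sum_{i\in\mathcal A}\mathbf h_i-\sum_{i\in\mathcal B}\mathbf h_i\in\theta^2\mathcal V_{16q^3}.$$

Since $|\mathcal A|=|\mathcal B|$, the terms $\mathbf f_o\mathbf f_o^T$ cancel, and

$$\boldsymbol\Sigma_{\mathcal A}-\boldsymbol\Sigma_{\mathcal B}=\mathbf f_o\mathbf v^T+\mathbf v\mathbf f_o^T+\sum_{i\in\mathcal A}\mathbf h_i\mathbf h_i^T-\sum_{i\in\mathcal B}\mathbf h_i\mathbf h_i^T.\tag{5}$$

Let $\mathcal W$ be the union of $\{o\}$, a witness of $\mathbf v/\theta^2$, and witnesses of $\mathbf h_i/\theta$ for $i\in\mathcal A\cup\mathcal B$. Then $|\mathcal W|\le1+16q^3+8q^2\le K-\ell$. Choose a set $\mathcal C$ of size $K-\ell$ that avoids $\mathcal A\cup\mathcal B$ and contains $\mathcal W\setminus(\mathcal A\cup\mathcal B)$. This is possible because $N\ge2K$.

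Set $\mathcal I=\mathcal A\cup\mathcal C$ and $\mathcal J=\mathcal B\cup\mathcal C$. Their covariance difference is (5), and $\mathcal W\subset\mathcal I\cup\mathcal J$. Applying (4) to each vector in (5) gives

$$\Delta(\mathcal I,\mathcal J)\le2\cdot16q^3\theta^2+2q(4q\theta)^2=64q^3\theta^2=\eta/2 .$$

This contradicts (3) and proves the claim.

Since $\binom mq\ge(m/q)^q$ for $m\ge q$, and $H\ge1$, the claim gives $|\mathcal P|\le qH^{1/q}$. Therefore $N\le qH^{1+1/q}$. Finally, $(\Lambda/\theta)^4\le Cq^6M^{2/q}S$, which proves (b).

(c) This is the usual reduction to a Gaussian channel (compare [9]). Draw $\mathcal I$ uniformly and $i$ uniformly from $\mathcal I$. Reveal $\mathcal I\setminus\{i\}$ and all signal values. Then $i$ is uniform on $N-K+1$ indices. A sufficient statistic is $\mathbf z=u\mathbf f_i+\sigma\mathbf g$, where $u^2=\sum_sx_s(i)^2$ is known and $\mathbf g$ is standard Gaussian. For each $j$, the Cauchy–Schwarz inequality and admissibility give

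$$\frac{\|\mathbf z\|^2}{\sigma^2+u^2}\le\frac{\|\mathbf z-u\mathbf f_j\|^2}{\sigma^2}+M .$$

The integral of the largest likelihood is therefore at most $(e(1+u^2/\sigma^2))^{M/2}$. Since $\mathbb P\{u^2>2S\}\le1/2$, the success probability satisfies

$$1-p\le\frac12+\frac{(e(1+2S/\sigma^2))^{M/2}}{N-K+1}.\qquad∎$$

We next consider the JT decoder of [1]. Let $\mathbf Q_{\mathcal J}$ project onto the orthogonal complement of the range of $\mathbf F_{\mathcal J}$. A set $\mathcal J$ of size $K$ is *typical* if $\mathbf F_{\mathcal J}$ has rank $K$ and

$$\big|\|\mathbf Q_{\mathcal J}\mathbf Y\|_F^2-S(M-K)\sigma^2\big|<SM\delta .$$

The decoder fails unless the true support set is the only typical set. Let $M_{\rm JT}$ be the least $M$ for which some admissible $\mathbf F$ and some $\delta>0$ make this failure probability at most $p$ for every support set.

**Theorem 8:** Let $t=\lceil K/2\rceil$. If $M=M_{\rm JT}$ is finite, then $M\log(Ct^4M^2S)\ge4t\log(N/t)$.

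**Proof:** Every $\mathbf F_{\mathcal J}$ has rank $K$, since otherwise $\mathcal J$ is never typical. Also $M>K$, since otherwise all sets are typical.

Fix $\mathcal J$ and $i\notin\mathcal J$. Let the true support set $\mathcal I$ be obtained from $\mathcal J$ by replacing one index with $i$. Write $\mathbf Q_{\mathcal I}\mathbf Y$ and $\mathbf Q_{\mathcal J}\mathbf Y$ in orthonormal bases of the ranges of the two projections. Their columns have covariances $\sigma^2\mathbf I$ and $\sigma^2\mathbf I+\mathbf b\mathbf b^T$ in $\mathbb R^{M-K}$, where $\|\mathbf b\|=\|\mathbf Q_{\mathcal J}\mathbf f_i\|$. The same test accepts the first law with probability at least $1-p$ and the second with probability at most $p$. Lemma 3 with $\boldsymbol\Omega=\sigma^2\mathbf I$ gives $\|\mathbf b\|\ge\sigma\sqrt\eta$.

So every column is at distance at least $\sigma\sqrt\eta$ from the span of any $K$ others. Because $2t-1\le K$, the sums of columns over distinct $t$-element sets are at least this far apart. These sums lie in a ball of radius $t\sqrt M$. Comparing volumes gives

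$$(N/t)^t\le\binom Nt\le\Big(1+\frac{2t\sqrt M}{\sigma\sqrt\eta}\Big)^M\le(Ct^4M^2S)^{M/4}.\qquad∎$$

**Theorem 9 (thresholds):** Fix $\sigma>0$ and $p\in(0,1/2)$, and let $N\to\infty$ under (1).

(i) $M_{\rm avg}=(2+o(1))L$.

(ii) If $K\to\infty$, then $M_{\max}=(4+o(1))L$.

(iii) If $\log S/\log\log N\to\infty$ and $k$ is the largest power of two not exceeding $K$, then

$$\Big(4-\frac2k-o(1)\Big)L\le M_{\max}\le\Big(4-\frac2K+o(1)\Big)L .$$

In particular, $M_{\max}=(4-2/K+o(1))L$ when $K$ is a power of two.

(iv) If $\log S/\log\log N\to\infty$, then $M_{\rm JT}\ge(4-o(1))\lceil K/2\rceil L$.

**Proof:** Under (1), $\log S_0=(1+o(1))\log S$, $L\to\infty$, and eventually $K\le\log N$. Theorem 6 therefore gives all the upper bounds. Theorem 7(c) completes (i).

For $M=M_{\max}$, the upper bound gives $\log M\le\log\log N+O(1)=O(\log S)$. In (ii), take $q=\lfloor(K/26)^{1/3}\rfloor$. Then $q\to\infty$ and $\log q=o(\log S)$. Hence $\log(Cq^6M^{2/q}S)=(1+o(1))\log S$, and Theorem 7(b) gives the lower bound.

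In (iii), $\log M=o(\log S)$. Hence $\log(Ck^{10}M^2S)=(1+o(1))\log S$, and Theorem 7(a) gives the lower bound.

In (iv), we may assume $M_{\rm JT}\le4\lceil K/2\rceil L$. Then $\log M_{\rm JT}=O(\log\log N)=o(\log S)$, and Theorem 8 applies. ∎

**Comments:** First, the matrix in Theorem 6 is obtained by drawing at random and deleting conflicts, as in the Gilbert–Varshamov bound. In case (ii), and for powers of two in case (iii), no structured design improves its constant. For example, when $K=2$ and the hypothesis of (iii) holds, the optimal constants are 2 for a random support set and 3 for every support set. The JT decoder needs a constant of at least 4 for every support set.

Second, the $1/S$ relation of [1] is not attainable with one shared matrix in this model. For fixed $K$ and $S=\lceil\log N\rceil$ it would give bounded $M$, whereas (i) requires about $2\log N/\log\log N$ measurements. The discrepancy comes from the hypothesis $\lambda_{\min}>\sigma^2$ in [1, Theorem 6]. It refers to a covariance matrix $\mathbf R$ of order $S(M-K)$ attached to each incorrect set. If that set misses exactly one true index, then $\mathbf R-\sigma^2\mathbf I$ has rank at most $M-K$. Thus $\lambda_{\min}=\sigma^2$ whenever $S\ge2$, and the hypothesis fails.

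Third, the finite bounds also cover fixed $K<M$. With $k$ as in (iii), Theorems 6 and 7(a) place the least $S$ that serves every support set between constant multiples of $N^{(4-2/k)/M}$ and $N^{(4-2/K)/(M-K)}$.

Last, the lower bounds on $M_{\max}$ in Theorem 9 extend to well conditioned deterministic signals. Suppose that a decoder fails with probability at most $p$ for every support set and every $K\times S$ signal matrix with singular values in $[\sqrt S/2,2\sqrt S]$. Under (1), a Gaussian signal matrix lies in this class with probability tending to one. The same decoder then has failure probability at most $p+o(1)$ in our model, so the same lower bounds hold.

## 5. Conclusions

For equal power Gaussian sources in the range (1), the optimal number of measurements with one shared, energy constrained matrix is inversely proportional to $\log S$ in the cases settled here. When $K\to\infty$, a guarantee for every support set asymptotically doubles the number needed on average. When $S$ exceeds every power of $\log N$ and $K$ is a power of two, the factor is $2-1/K$.

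We have not determined the exact constant for fixed $K$ that is not a power of two, or for fixed $K\ge2$ with $S$ a power of $\log N$. Our sufficient conditions use known source powers and an exhaustive search.
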